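\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\Vmax}{V^{\max}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{mle}}}
\newcommand{\Unif}{\mathrm{Unif}(\mathcal{Y})}
\newcommand{\ALG}{\texorpdfstring{$Q\sharp$}{Q-sharp}}

\title{\ALG{} Revisited: A Short Proof of a Sharper Bound\\ for KL-Regularized RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ALG{} algorithm of Zhou et al.\ solves KL-regularized reinforcement learning (RL) in deterministic MDPs by learning the return distribution of a reference policy. Its PAC bound is the sum of a variance term, which can grow as $\sqrt K$ over $K$ iterations, and a term linear in the regret of an online likelihood oracle. We give a short, self-contained proof of this bound. The proof compares the learned and optimal policies directly and never estimates the error of the learned $Q$ function. It needs only a telescoping sum and the Jensen, triangle and Markov inequalities. It also shows that, for the same algorithm and assumptions, the variance term can be deleted and the universal constant can be taken to be $10$.
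\end{abstract}

\section{Introduction}

Post-training a large language model (LLM) usually means maximizing a reward while paying a KL penalty for moving away from a reference policy $\piref$. Since text generation has deterministic transitions, the solution is a reweighting of $\piref$ that depends only on the distribution of $\piref$'s own future rewards. Zhou et al.~\cite{qsharp} turn this fact into the algorithm \ALG{}, which fits that distribution by maximum likelihood at the states visited by its current policy. Their main theorem bounds the total suboptimality of the iterates, assuming only that the model class is realizable.

Their proof passes through the absolute error $|\widehat Q-Q^{\star,\eta}|$ of the learned soft $Q$ function. A performance difference lemma and the Donsker--Varadhan formula reduce suboptimality to this error. An inequality for differences of logarithms and a second-order lemma from~\cite{central} then convert it to Hellinger distances. These are summed using Cauchy--Schwarz, a multiplicative Azuma inequality and an online estimation lemma from~\cite{dec}. Much of this work arises because the absolute error is of first order in the Hellinger distance, while maximum likelihood controls the square of that distance.

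The mismatch can be avoided. Regularized suboptimality \emph{equals} a KL divergence to the optimal policy, so it is of second order from the start. This curvature is the known source of fast rates in regularized RL~\cite{tiapkin,zhao-sharp,zhao-log}, and we show that for \ALG{} it also gives the shorter argument. Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient. We make two contributions:
\begin{enumerate}
\item We prove the main theorem of~\cite{qsharp} from one elementary lemma about a single state, with no appeal to results from RL or estimation theory (Appendix~\ref{app:proofs}).
\item By the same proof, we remove the variance term from the bound. The average suboptimality is then proportional to $(\Reg(K)+\ln(1/\delta))/K$ or smaller, whatever the variance of the returns, where $\Reg(K)$ is the oracle's regret (Section~\ref{sec:theory}).
\end{enumerate}

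\section{Method}

The setting and the algorithm are those of~\cite{qsharp}.

\subsection{Preliminaries}

Consider an MDP with states $\mathcal X$, a set $\mathcal Y$ of $A$ actions, horizon $H$ and reward functions $r_h(x,y)$. Every episode starts from a fresh draw of $x_1$ from a fixed distribution. For $\eta>0$, the objective is
\[
V^{\pi,\eta}:=\EE_\pi\Big[\sum_{h=1}^H r_h(x_h,y_h)-\eta\,\KL\big(\pi_h(x_h)\,\|\,\piref_h(x_h)\big)\Big],
\qquad V^{\star,\eta}:=\sup_\pi V^{\pi,\eta}.
\]
It suffices to consider policies that only play actions in the support of $\piref$, since leaving the support incurs an infinite penalty.

\begin{assumption}\label{asm:det}
The state $x_{h+1}$ is a deterministic function of $(h,x_h,y_h)$.
\end{assumption}

Let $Z^\star_h(x,y)$ be the law of $\sum_{t\ge h}r_t(x_t,y_t)$ when $(x_h,y_h)=(x,y)$ and all later actions come from $\piref$. Any model $Z$ of this law induces the policy
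\begin{equation}\label{eq:policy}
\pi^{Z,\eta}_h(y\mid x)\propto\piref_h(y\mid x)\,\EE_{z\sim Z_h(x,y)}e^{z/\eta}.
\end{equation}
Set $\pi^{\star,\eta}:=\pi^{Z^\star,\eta}$, $V^{\star,\eta}_{H+1}:=0$ and
\[
Q^{\star,\eta}_h(x,y):=\eta\ln\EE_{z\sim Z^\star_h(x,y)}e^{z/\eta},\qquad
V^{\star,\eta}_h(x):=\eta\ln\EE_{y\sim\piref_h(x)}e^{Q^{\star,\eta}_h(x,y)/\eta}.
\]
We recall why these are the optimal policy and its soft values. Under Assumption~\ref{asm:det}, the return from $(x_h,y_h)$ is $r_h(x_h,y_h)$ plus the return from the single state $x_{h+1}$. Hence $Q^{\star,\eta}_h(x_h,y_h)=r_h(x_h,y_h)+V^{\star,\eta}_{h+1}(x_{h+1})$, which is the soft Bellman equation, and \eqref{eq:policy} gives
\[
r_h(x_h,y_h)=V^{\star,\eta}_h(x_h)-V^{\star,\eta}_{h+1}(x_{h+1})+\eta\ln\frac{\pi^{\star,\eta}_h(y_h\mid x_h)}{\piref_h(y_h\mid x_h)}.
\]
Substitute this into the objective. The values telescope and $\piref$ cancels, leaving
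\begin{equation}\label{eq:gap}
V^{\pi,\eta}=\EE\,V^{\star,\eta}_1(x_1)-\eta\sum_{h=1}^H\EE_\pi\,\KL\big(\pi_h(x_h)\,\|\,\pi^{\star,\eta}_h(x_h)\big).
\end{equation}
In particular, $\pi^{\star,\eta}$ is optimal and $V^{\star,\eta}=\EE\,V^{\star,\eta}_1(x_1)$.

\subsection{Algorithm \ALG{}}

Algorithm~\ref{alg} is the version of \ALG{} analyzed in~\cite[Algorithm 2]{qsharp}. We index the estimates so that $\widehat Z_k$ is the one that collects the data of iteration $k$; it is fixed before those data are seen.

\begin{algorithm}[h]
\caption{\ALG{} (Zhou et al.~\cite{qsharp})}\label{alg}
\begin{algorithmic}[1]
\State Start from an initial estimate $\widehat Z_1$.
\For{$k=1,\dots,K$}
  \State Set $\pi^k:=\pi^{\widehat Z_k,\eta}$.
  \For{$h=1,\dots,H$}
    \State In a new episode, follow $\pi^k$ for $h-1$ steps, reaching $x_{h,k}$.
    \State Take $y_{h,k}\sim\Unif$, then follow $\piref$ to the end.
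    \State Record the total reward $R_{h,k}$ of steps $h,\dots,H$.
  \EndFor
  \State Pass the $H$ triples $(x_{h,k},y_{h,k},R_{h,k})$ to the oracle, which returns $\widehat Z_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

The estimates $\widehat Z_k$ belong to a class $\mathcal F$ of models $Z=(Z_1,\dots,Z_H)$, where each $Z_h(x,y)$ is a distribution on $[0,\Vmax]$. Likelihoods $Z_h(z\mid x,y)$ are densities with respect to a base measure $\nu$ on this interval.

\begin{assumption}[Realizability]\label{asm:real}
$Z^\star\in\mathcal F$.
\end{assumption}

As in~\cite{qsharp}, the oracle is an online maximum likelihood (MLE) learner with a regret bound $\Reg(K)\ge0$:
\begin{equation}\label{eq:oracle}
\sum_{k=1}^K\sum_{h=1}^H\ln\frac{Z^\star_h(R_{h,k}\mid x_{h,k},y_{h,k})}{\widehat Z_{h,k}(R_{h,k}\mid x_{h,k},y_{h,k})}\le\Reg(K).
\end{equation}
The guarantee involves the envelope $E_h:=\big\|e^{(\Vmax-Q^{\star,\eta}_h(x_h,y_h))/\eta}\big\|_{L_\infty(\piref)}$, an essential supremum over trajectories of $\piref$.

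\begin{theorem}\label{thm:main}
Let $\eta\in(0,\Vmax]$, $\delta\in(0,1)$ and $\beta:=\ln(1/\delta)+\Reg(K)$. If Assumptions~\ref{asm:det} and~\ref{asm:real} hold, then with probability at least $1-\delta$ the iterates of Algorithm~\ref{alg} satisfy
\[
\sum_{k=1}^K\big(V^{\star,\eta}-V^{\pi^k,\eta}\big)\le10\,A\Vmax\max_{h\in[H]}E_h\cdot\beta.
\]
\end{theorem}

\paragraph{Recovering the original bound.}
Under the same hypotheses, the main theorem of~\cite{qsharp} bounds the same sum by a universal constant times
\[
A\Vmax\Big(\sqrt{\textstyle\sum_{h,k}\mathsf{CV}_{h,k}^2\cdot\beta}+\max_{h\in[H]}E_h\cdot\beta\Big).
\]
Here $\mathsf{CV}_{h,k}$ is the coefficient of variation of $e^{z/\eta}$ for $z\sim Z^\star_h(x_h,y_h)$, averaged over $x_h\sim\pi^k$ and $y_h\sim\Unif$. The square root is nonnegative, so Theorem~\ref{thm:main} implies that theorem in full.

\paragraph{Bernoulli rewards.}
When a response is scored as right or wrong, the envelope is at most an inverse success probability. This gives the Bernoulli corollary of~\cite{qsharp}, again without its square-root term (see Appendix~\ref{app:bernoulli}).

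\begin{corollary}\label{cor:bernoulli}
In Theorem~\ref{thm:main}, suppose that $\Vmax=1$ and $Z^\star_h(x,y)=\mathrm{Ber}(p_h(x,y))$. Then with probability at least $1-\delta$,
\[
\sum_{k=1}^K\big(V^{\star,\eta}-V^{\pi^k,\eta}\big)\le10\,A\max_{h\in[H]}\big\|1/p_h(x_h,y_h)\big\|_{L_\infty(\piref)}\cdot\beta.
\]
\end{corollary}

\paragraph{Remark: The number of actions.}
The factor $A$ enters the proof only when an average over $y\sim\piref_h(x)$ is bounded by $A$ times a uniform average. If Algorithm~\ref{alg} instead draws $y_{h,k}$ from $\piref_h(x_{h,k})$, this step is unnecessary, and both bounds hold with $A$ replaced by $1$.

\section{Limitations \& Conclusion}

Theorem~\ref{thm:main} keeps the restrictions of the original result: it concerns the regularized value, and it requires deterministic transitions and an oracle satisfying~\eqref{eq:oracle}. The envelope can be as large as $e^{\Vmax/\eta}$, for instance if $\piref$ can reach a prefix from which no reward is obtainable. We do not claim that this dependence is optimal. Within this setting, measuring the error of \ALG{} by a KL divergence between policies both shortens the analysis and removes the $\sqrt K$ term.

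\appendix

\section{Related Works}\label{app:related}

\textbf{On the side of guarantees,} the closest work is~\cite{qsharp}, whose data collection follows AggreVaTe~\cite{aggrevate}. We know of no other proof of its main theorem. Oertell et al.~\cite{slcd} adapt \ALG{} to diffusion models. They bound the expected KL divergence to the target linearly in the average log-loss regret, as we do here with high probability, but under an additional assumption that value errors control score errors. Fast rates from regularization appear in~\cite{tiapkin,zhao-sharp}. Zhao et al.~\cite{zhao-log} point out that discarding the KL terms in the suboptimality decomposition is what leads to $\sqrt K$ rates, and they obtain logarithmic regret in MDPs using optimism, Bellman completeness and bounded eluder dimension. Wang, Hong and Wang~\cite{greedy} obtain polylogarithmic regret for greedy least squares in contextual bandits. Their bound has no eluder dimension and carries a worst-case factor $e^{2/\eta}$ in our notation.

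\textbf{On the side of technique,} each ingredient has precedents. Soft Bellman equations are classical~\cite{ziebart}, and identity~\eqref{eq:gap} is standard; see, for example, \cite[Lemma 5]{ail}. Inequality~\eqref{eq:jensen} below is a form of the classical comparison between KL divergence and squared Hellinger distance under a bounded likelihood ratio~\cite{bm,yb}, which Liu, Wei and Zimmert~\cite{distill} use for policy distillation. Inequality~\eqref{eq:triangle} is close to the Hellinger stability of a Bayesian posterior under a change of prior~\cite[Theorem 7]{sprungk}. Applying Markov's inequality to square-root likelihood ratios is the usual analysis of maximum likelihood~\cite{zhang,dec}. Our contribution is to combine these ideas in Lemma~\ref{lem:state} and to observe that this lemma replaces the second-order analysis of \ALG{}. Everything we use from this list is proved in the present paper.

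\section{Proofs}\label{app:proofs}

For densities $f$ and $f'$, write $D^2(f,f'):=\int(\sqrt f-\sqrt{f'})^2\,d\nu=2-2\int\sqrt{ff'}\,d\nu$ for the squared Hellinger distance. We prove the theorem first and then the one lemma that it uses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
\varepsilon_{h,k}:=\EE_{x_h\sim\pi^k,\;y_h\sim\Unif}\,D^2\big(\widehat Z_{h,k}(x_h,y_h),Z^\star_h(x_h,y_h)\big).
\]
Almost surely under $\piref$, we have $e^{\Vmax/\eta}\le E_h\,e^{Q^{\star,\eta}_h(x_h,y_h)/\eta}$. Averaging over $y_h\sim\piref_h(x_h)$ gives $e^{(\Vmax-V^{\star,\eta}_h(x_h))/\eta}\le E_h$. This also holds almost surely under $\pi^k$, which plays only actions in the support of $\piref$. Now apply Lemma~\ref{lem:state} to each KL term of~\eqref{eq:gap} and use $\piref_h(y\mid x)\le A\cdot\frac1A$:
\begin{equation}\label{eq:round}
V^{\star,\eta}-V^{\pi^k,\eta}\le5A\Vmax\sum_{h=1}^HE_h\,\varepsilon_{h,k}.
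\end{equation}

To sum the errors, consider the square-root likelihood ratios
\[
W_{h,k}:=\sqrt{\widehat Z_{h,k}(R_{h,k}\mid x_{h,k},y_{h,k})\big/Z^\star_h(R_{h,k}\mid x_{h,k},y_{h,k})}.
\]
Condition on everything before episode $h$ of iteration $k$, which fixes $\widehat Z_k$ and $\varepsilon_{h,k}$. Since $R_{h,k}$ is drawn from $Z^\star_h(x_{h,k},y_{h,k})$, the conditional mean of $W_{h,k}$ is
\[
\EE_{x_{h,k},y_{h,k}}\int\sqrt{\widehat Z_{h,k}\,Z^\star_h}\,d\nu=1-\varepsilon_{h,k}/2\le e^{-\varepsilon_{h,k}/2}.
\]
By the tower rule, $\prod_{h,k}W_{h,k}\,e^{\varepsilon_{h,k}/2}$ has mean at most $1$. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. The oracle guarantee~\eqref{eq:oracle} says that $\prod_{h,k}W_{h,k}\ge e^{-\Reg(K)/2}$, so on this event
\[
\sum_{h,k}\varepsilon_{h,k}\le\Reg(K)+2\ln(1/\delta)\le2\beta.
\]
Summing~\eqref{eq:round} over $k$ proves the theorem.
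\end{proof}

\begin{lemma}\label{lem:state}
Let $\eta\in(0,\Vmax]$. For every $Z\in\mathcal F$, step $h$ and state $x$,
\[
\eta\,\KL\big(\pi^{Z,\eta}_h(x)\,\|\,\pi^{\star,\eta}_h(x)\big)
\le5\Vmax\,e^{(\Vmax-V^{\star,\eta}_h(x))/\eta}\;\EE_{y\sim\piref_h(x)}D^2\big(Z_h(x,y),Z^\star_h(x,y)\big).
\]
\end{lemma}

\begin{proof}
Drop $h$ and $x$ from the notation, write $\pi$ and $\pi^\star$ for the two policies, and restrict to the support of $\piref$. Put $L:=\Vmax/\eta\ge1$ and
\[
m(y):=\EE_{z\sim Z(y)}e^{z/\eta},\qquad M:=\EE_{\piref}m,\qquad\text{so that}\quad\pi=\piref m/M.
\]
Define $m^\star$ and $M^\star$ in the same way from $Z^\star$. All four quantities lie in $[1,e^L]$, so $u:=\sqrt{\pi/\pi^\star}$ takes values in $(0,e^L]$. Also $\EE_{\pi^\star}u^2=1$, and hence $b:=\EE_{\pi^\star}u\in(0,1]$.

The function $g(t):=t^2(2\ln t-5L)$ is concave on $(0,e^L]$, because $g''(t)=4\ln t+6-10L\le0$ there. Jensen's inequality gives $\KL(\pi\|\pi^\star)-5L=\EE_{\pi^\star}g(u)\le g(b)\le-5Lb^2$. Therefore, for every real $c$,
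\begin{equation}\label{eq:jensen}
\KL(\pi\|\pi^\star)\le5L(1-b^2)\le5L(1-2bc+c^2)=5L\,\EE_{\pi^\star}(cu-1)^2.
\end{equation}
Choose $c=\sqrt{M/M^\star}$. This cancels the learned normalizer $M$, since $cu=\sqrt{m/m^\star}$, and
\begin{equation}\label{eq:triangle}
\EE_{\pi^\star}(cu-1)^2=\frac1{M^\star}\,\EE_{\piref}\big(\sqrt m-\sqrt{m^\star}\big)^2
\le\frac{e^L}{M^\star}\,\EE_{y\sim\piref}D^2\big(Z(y),Z^\star(y)\big).
\end{equation}
The last step is the triangle inequality: $\sqrt{m(y)}$ and $\sqrt{m^\star(y)}$ are the norms of $\sqrt{Z(\cdot\mid y)}$ and $\sqrt{Z^\star(\cdot\mid y)}$ in $L_2(e^{z/\eta}d\nu)$, and the weight $e^{z/\eta}$ is at most $e^L$. Since $M^\star=e^{V^{\star,\eta}_h(x)/\eta}$ and $\eta L=\Vmax$, the lemma follows from~\eqref{eq:jensen} and~\eqref{eq:triangle}.
\end{proof}

\subsection{The Bernoulli case}\label{app:bernoulli}

\begin{proof}[Proof of Corollary~\ref{cor:bernoulli}]
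We have $e^{Q^{\star,\eta}_h/\eta}=p_he^{1/\eta}+1-p_h\ge p_he^{1/\eta}$. Hence $E_h\le\|1/p_h\|_{L_\infty(\piref)}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
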